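# Successive Refinement and the Quantum Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is successively refinable if it can be described in stages so that the description is rate-distortion optimal after every stage. Under Hamming distortion, every classical source on a finite alphabet has this property. In this paper, we show that entanglement-assisted compression under entanglement fidelity distortion behaves in the opposite way: a finite-dimensional, full-rank source is successively refinable if and only if it is maximally mixed. The proof uses symmetry reduction to turn the coding problem into a matrix positivity test. We then fix two distortions and let the dimension grow. For sources of bounded condition number, refinement is possible if the smaller distortion lies a fixed margin below an explicit spectral threshold, and impossible if it lies a fixed margin above. For Hilbert–Schmidt random sources, it is impossible with probability tending to one. Finally, every source admits multi-stage codes that stay within two bits per copy of the rate-distortion function at each stage.

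## 1 Introduction

Lossy compression trades communication against accuracy. For a quantum source with density matrix $\rho$ and a distortion matrix $\Delta\succeq0$, the least rate of entanglement-assisted classical communication that achieves distortion $D$ is [1, 2]

$$
R_q(D)=\min_{\sigma_{BR}\succeq0}\{I(\sigma):\ \operatorname{tr}[\Delta\sigma]\le D,\ \operatorname{tr}_B(\sigma)=\rho\}.\tag{1}
$$

Here $I(\sigma)$ is the mutual information between the output $B$ and a reference $R$. The standard choice of distortion is the entanglement fidelity distortion $\Delta=\mathbb I-\psi\psi^\dagger$, where $\psi$ purifies $\rho$.

He, Saunderson and Fawzi [3] used symmetry to reduce this instance of (1) to a small subspace, and computed the curve $R_q$ one point at a time. For the maximally mixed input they found that the optimal channels are depolarizing. These channels are nested, since each is obtained from any less noisy one by adding noise. The same holds for the uniform classical source with Hamming distortion, which they treat in parallel. We ask: *for which input states are the optimal channels nested?*

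This question has an operational meaning. Suppose a sender transmits a coarse description at rate $R_q(D')$, followed by a supplement that lowers the distortion to $D<D'$. The source is *successively refinable* if a total rate of $R_q(D)$ always suffices. We will see that this is equivalent to nesting. Every finite-alphabet classical source is successively refinable under Hamming distortion [4], so one might expect the same here. We show instead that, among full-rank inputs, the case solved explicitly in [3] is the only one.

**Related work.** Classical successive refinement is due to Koshelev [5] and to Equitz and Cover [4], who characterized it by a Markov condition on the optimal reproductions. The Hamming case rests on Erokhin's explicit solution [6]. Lastras and Berger [7] bounded the rate loss under squared error by a universal constant, which is the model for our Theorem 7.1.

The closest quantum work is that of Devetak and Yard [8, 9]. They observed that state redistribution composes without loss, and described this as a quantum counterpart of successive refinement. Their statement concerns sending the parts of a fixed state, with no distortion to optimize. It supplies the achievability half of our Proposition 3.4. Khanian and Winter [10] combine state redistribution with a single distortion constraint. Polloreno and Smith [11] study lossless coding in which the sender does not know which receiver will decode. Algorithms for individual points of (1) appear in [3, 12, 13]. To our knowledge, whether the solutions of (1) at different distortions can be reached by one layered code has not been studied.

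**Contributions.** We prove three results for entanglement fidelity distortion and full-rank inputs of dimension $n$.

- First, a source is successively refinable if and only if $\rho=\mathbb I/n$ (Theorem 5.2). Every other source, including every biased qubit, fails at low rates.
- Second, we fix $0<D<D'<1$ and take $n$ large. If $\rho$ has bounded condition number, refinement is possible for $D$ below an explicit generalized eigenvalue $D_\star(\rho)$ and impossible above it, up to an arbitrarily small fixed margin (Theorem 6.2). The threshold does not depend on $D'$. Hilbert–Schmidt random states, used as benchmarks in [13], are not refinable at $(D',D)$ with probability tending to one (Corollary 6.5).
- Third, an explicit nested family of channels loses less than two bits per copy at every stage, whatever the source and the number of stages (Theorem 7.1).

### 1.1 Outline

Section 2 collects notation and known facts. Section 3 defines the coding problem and reduces it to a condition on optimal states, which Section 4 turns into a matrix inequality. Section 5 classifies the refinable sources, Section 6 treats large dimensions, and Section 7 bounds the loss. Section 8 lists what remains open. The proofs of the coding statements and of the optimality conditions are in Appendix A.

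## 2 Preliminaries

### 2.1 Notation

All systems are finite-dimensional, and rates are in nats. We write $e_i$ for the standard basis vectors, $E_{ij}=e_ie_j^\top$, and $\mathbf 1$ for the all-ones vector. The symbols $\odot$ and $\oslash$ denote entrywise multiplication and division, and $\|\cdot\|$ is the Euclidean or operator norm. We write $S(\cdot)$ for von Neumann entropy, $S(\cdot\|\cdot)$ for relative entropy, and $I(\cdot\,;\cdot|\cdot)$ for conditional mutual information.

The source is $\rho=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $n\ge2$ and $\lambda_1\ge\dots\ge\lambda_n>0$. We put

$$
\phi=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})^\top,\qquad \psi=\sum_i\phi_i\,e_i\otimes e_i,\qquad \mathcal C=\{\sigma_{BR}\succeq0:\operatorname{tr}_B(\sigma)=\rho\}.
$$

We write $\sigma\rightsquigarrow\sigma'$ if $\sigma'=(\mathcal E\otimes\mathrm{id}_R)(\sigma)$ for some quantum channel $\mathcal E$.

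### 2.2 Quantum information theory

Besides standard entropy inequalities, we use three known results.

**Fact 2.1** (Petz [14]). *Let $\sigma,\tilde\sigma\succ0$ be states on $BR$ with $B$-marginals $\tau,\tilde\tau$. If $S(\tilde\sigma\|\sigma)=S(\tilde\tau\|\tau)$, then $\tilde\sigma^{\mathrm it}\sigma^{-\mathrm it}=\tilde\tau^{\mathrm it}\tau^{-\mathrm it}\otimes\mathbb I$ for all real $t$.*

**Fact 2.2** ([9, Theorem 1], with teleportation). *Consider $k$ copies of a pure state on $ACBR$, where Alice holds $AC$ and Bob holds $B$. Given free entanglement and one-way classical communication at any rate above $I(C;R|B)$, Alice can transfer $C$ to Bob with global trace-norm error tending to zero as $k\to\infty$.*

**Fact 2.3** (O. Fawzi and Renner [15]). *For each state $\omega_{BER}$ there is a channel $\mathcal R$ from $B$ to $BE$ such that*

$$
\|\omega_{BER}-(\mathcal R\otimes\mathrm{id})(\omega_{BR})\|_1\le2\sqrt{I(E;R|B)}.
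$$

## 3 Problem definition

**Definition 3.1.** In an *$L$-stage code* of block length $k$, Alice holds the systems $A^k$ of $\psi_{AR}^{\otimes k}$. She shares with Bob an arbitrary state on $T_AT_B$ that is independent of the source. She measures $A^kT_A$ to obtain classical messages $M_1,\dots,M_L$. For each $l$, Bob has a decoding channel from $M_1\cdots M_lT_B$ to $B^k$.

The *rate* of stage $l$ is $k^{-1}\log(|M_1|\cdots|M_l|)$. Its *distortion* is the expectation of $\Delta$ on $B_iR_i$ after the $l$-th decoder is applied, averaged over $i$.

Bob runs only the decoder that matches the messages he has received, so no cloning is required.

**Definition 3.2.** For $D<D'$, the source is *refinable at $(D',D)$* if, for every $\varepsilon>0$, some two-stage code has rates at most $R_q(D')+\varepsilon$ and $R_q(D)+\varepsilon$, and distortions at most $D'+\varepsilon$ and $D+\varepsilon$.

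Except in Section 3.1, we take $B\cong A$ and $\Delta=\mathbb I-\psi\psi^\dagger$. A product state $\tau\otimes\rho$ then has fidelity $\sum_i\lambda_i^2\tau_{ii}$, so $R_q(D)>0$ exactly when

$$
D<D_{\max}:=1-\lambda_1^2.
$$

We call the source *successively refinable* if it is refinable at $(D',D)$ for all $0<D<D'<D_{\max}$.

### 3.1 Problem reformulation

Call a minimizer of (1) *$D$-optimal*. The next two statements hold for any distortion matrix. The second is the quantum version of the Markov condition of [4].

**Lemma 3.3.** *Let $\sigma_L\rightsquigarrow\dots\rightsquigarrow\sigma_1$ be states with $R$-marginal $\rho$. There are $L$-stage codes whose rates tend to $I(\sigma_1),\dots,I(\sigma_L)$, and whose $l$-th decoder produces $\sigma_l^{\otimes k}$ with vanishing trace-norm error.*

**Proposition 3.4.** *Suppose (1) is feasible at $D$, and let $D'>D$. The source is refinable at $(D',D)$ if and only if $\sigma\rightsquigarrow\sigma'$ for some $D$-optimal $\sigma$ and some $D'$-optimal $\sigma'$.*

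*Proof.* See Appendix A.1 for both statements. ∎

## 4 Symmetry reduction

### 4.1 Structure of the optimal states

Following [3], we parameterize the curve by a dual variable $\kappa>0$ and consider

$$
\min_{\sigma\in\mathcal C}\ \mathcal L_\kappa(\sigma):=I(\sigma)-\kappa\,\psi^\dagger\sigma\psi.\tag{QRD}
$$

Equation (2) below is the fixed-point equation of the iterations in [3, 12]. We need to know that it holds at the optimum with no loss of rank.

**Proposition 4.1.** *Problem (QRD) has a unique solution $\sigma_\kappa$, and $\sigma_\kappa\succ0$. There are positive vectors $q,r$ such that $\tau:=\operatorname{tr}_R(\sigma_\kappa)=\operatorname{diag}(q)$ and*

$$
\log\sigma_\kappa=\log\tau\otimes\mathbb I+\mathbb I\otimes\log\operatorname{diag}(r)+\kappa\psi\psi^\dagger.\tag{2}
$$

*The distortion $D_\kappa$ of $\sigma_\kappa$ defines a decreasing bijection from $(0,\infty)$ to $(0,D_{\max})$, and $\sigma_\kappa$ is the only $D_\kappa$-optimal state.*

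*Proof.* See Appendix A.2. ∎

We attach the following quantities to $\sigma_\kappa$:

$$
y_i=q_ir_i,\qquad x_i=\log y_i,\qquad Y=\operatorname{diag}(y),\qquad X=\operatorname{diag}(x),\qquad\theta=1-\sum_ir_i,
$$

$$
H=X+\kappa\phi\phi^\top,\qquad\beta=e^H,\qquad N=\beta-Y,\qquad F=\phi^\top\beta\phi.
$$

By (2), $\beta$ is the block of $\sigma_\kappa$ on the span of the vectors $e_i\otimes e_i$. In particular, $\beta\preceq\mathbb I$ and $F=1-D_\kappa$.

**Lemma 4.2.** *The optimal state satisfies*

$$
\sigma_\kappa=\tau\otimes\operatorname{diag}(r)+\sum_{ij}N_{ij}E_{ij}\otimes E_{ij},\qquad N_{ii}=\theta q_i=\lambda_i-r_i.\tag{3}
$$

*The function $m(u)=\phi^\top\beta^u\phi$ satisfies $F\le m(u)\le F^u$ on $[0,1]$, and*

$$
\frac{N_{ij}}{\phi_i\phi_j}=\kappa\int_0^1y_i^sy_j^{1-s}\,ds+\kappa^2\iint_{s,t\ge0,\ s+t\le1}y_i^sy_j^t\,m(1-s-t)\,ds\,dt.\tag{4}
$$

*In particular, $\theta$ and all entries of $N$ are positive, and*

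$$
\theta q_i=\lambda_i\Phi(y_i),\qquad\text{where}\quad\Phi(y):=\kappa y+\kappa^2\int_0^1s\,y^s\,m(1-s)\,ds.\tag{5}
$$

*Proof.* For $i\ne j$, the vector $e_i\otimes e_j$ is an eigenvector of $\sigma_\kappa$ with eigenvalue $q_ir_j$. This gives the first identity in (3). Its two partial traces read $q_i=(1-\theta)q_i+N_{ii}$ and $\lambda_i=r_i+N_{ii}$.

The bounds on $m$ follow from $\beta\preceq\mathbb I$ and Jensen's inequality. For (4), put $V=\kappa\phi\phi^\top$ and combine the two Duhamel formulas

$$
e^H=e^X+\int_0^1e^{sX}Ve^{(1-s)H}ds,\qquad e^{uH}=e^{uX}+\int_0^ue^{(u-t)H}Ve^{tX}dt.
$$

Setting $i=j$ in (4) gives (5). ∎

### 4.2 A test for refinability

From now on, unprimed quantities belong to the $D$-optimal state and primed ones to the $D'$-optimal state. Define

$$
\delta_i=r_i'-r_i=\theta q_i-\theta'q_i',\qquad Z=N'\oslash N+\operatorname{diag}\Bigl(\frac{q_i'\delta_i}{\theta q_i}\Bigr).
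$$

Thus $Z_{ij}=\beta'_{ij}/\beta_{ij}$ for $i\ne j$, and $Z_{ii}=q_i'(\theta'+\delta_i)/(\theta q_i)$.

**Proposition 4.3.** *Let $0<D<D'<D_{\max}$. The source is refinable at $(D',D)$ if and only if $\delta\ge0$ and $Z\succeq0$.*

*Proof.* Let $\mathcal E$ be a linear map with $(\mathcal E\otimes\mathrm{id})(\sigma)=\sigma'$. Tracing out $R$ gives $\mathcal E(\tau)=\tau'$. Comparing the coefficients of $E_{ij}$ on $R$ in (3) then gives

$$
\mathcal E(E_{ij})=\frac{N'_{ij}}{N_{ij}}E_{ij}\quad(i\neq j),\qquad\mathcal E(E_{jj})=\frac{\theta'q_j'E_{jj}+\delta_j\tau'}{\theta q_j}.
$$

Conversely, these formulas define a trace-preserving map. Since $\sum_j\delta_j=\theta-\theta'$, it sends $\tau$ to $\tau'$, and hence $\sigma$ to $\sigma'$.

The Choi matrix of this map is the direct sum of $Z$ and the scalars $q_i'\delta_j/(\theta q_j)$ for $i\ne j$. So the map is a channel exactly when $\delta\ge0$ and $Z\succeq0$. Propositions 3.4 and 4.1 complete the proof. ∎

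**Remark 4.4.** If the off-diagonal entries of $N$ are deleted, (3) has the shape of Erokhin's optimal distribution for Hamming distortion [6], and only the condition $\delta\ge0$ remains. All the obstructions found below come from the coherences.

## 5 Refinable input states

We first describe the optimal state near zero rate. Suppose $\rho\ne\mathbb I/n$, and let $d<n$ be the multiplicity of $\lambda_1$. For $j>d$, define the normalized coherence

$$
G_j=\frac{\beta_{1j}^2}{\theta q_1q_j}.
$$

**Lemma 5.1.** *Let $j>d$ and $\ell=\log(1/\kappa)$. The following hold as $\kappa\to0$.*

*(i) $\theta=\kappa\lambda_1^2+O(\kappa^2)$, $\ q_1\to1/d$, and $q_j\sim\dfrac{\lambda_1^2\lambda_j}{\lambda_1^2-\lambda_j^2}\,\dfrac{\kappa}{\ell^2}$.*

*(ii) $G_j\to a_j:=(\lambda_1^2-\lambda_j^2)/(d\lambda_1)$.*

*(iii) If $d=1$, then $G_j=a_j-b_j\kappa+o(\kappa)$ for a constant $b_j>0$.*

*Proof.* For part (i), rewrite (5) as

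$$
q_i\Bigl(\frac\theta\kappa-\lambda_ir_i\Bigr)=\kappa\lambda_iJ_i,\qquad J_i:=\int_0^1s\,e^{sx_i}m(1-s)\,ds\in(0,1).\tag{6}
$$

Summing over $i$ and using $r_i\le\lambda_i$ gives $\theta/\kappa\le\lambda_1^2+\kappa$. Hence $r_i=\lambda_i+O(\kappa)$ by (3). The case $i=1$ of (6) gives $\theta/\kappa>\lambda_1r_1$, which proves the estimate for $\theta$.

It now follows from (6) that $q_j=O(\kappa)$ for every $j>d$, so $x_j\to-\infty$. Uniqueness and permutation symmetry give $q_1=\dots=q_d$, so $q_1\to1/d$.

Proposition 4.1 gives $F\to\lambda_1^2$. Substitute $s=u/|x_j|$ in $J_j$ and use $F\le m(1-s)\le F^{1-s}$. Dominated convergence gives $x_j^2J_j\to\lambda_1^2$, and so

$$
\frac{q_jx_j^2}{\kappa}\to\frac{\lambda_1^2\lambda_j}{\lambda_1^2-\lambda_j^2}.
$$

Taking logarithms shows that $|x_j|\sim\ell$, which proves (i).

For part (ii), take $i=1$ in (4). The first integral equals $(y_1-y_j)/(x_1-x_j)\sim\lambda_1/(d\ell)$, and the second is at most $1/|x_j|$. Thus $\beta_{1j}\sim\phi_1\phi_j\kappa\lambda_1/(d\ell)$, and (ii) follows from (i).

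For part (iii), we expand a $2\times2$ minor of $\beta$, which avoids the logarithmic corrections in $\beta_{1j}$ and $q_j$. Let $V$ be a fixed real symmetric matrix, and let $\Lambda=\operatorname{diag}(\mu)$ satisfy $\mu_b\le\mu_a+O(1)$ for all $b$. The Dyson series gives

$$
[e^{\Lambda+\kappa V}]_{aa}=e^{\mu_a}\Bigl(e^{\kappa V_{aa}}+\kappa^2\sum_{b\ne a}V_{ab}^2\,h(e^{\mu_b-\mu_a})+O(\kappa^3)\Bigr),\tag{7}
$$

where $h(w)=\int_0^1(1-u)w^u\,du$. The function $h$ is nonnegative and continuous on $[0,\infty)$, with $h(0)=0$. Since $d=1$, applying (7) to $H$ gives

$$
\beta_{11}=y_1\bigl(e^{\kappa\lambda_1}+o(\kappa^2)\bigr).\tag{8}
$$

Next apply (7) to $H\otimes\mathbb I+\mathbb I\otimes H$ on the antisymmetric subspace, at the basis vector $e_1\wedge e_j$. The unperturbed diagonal entries are $x_a+x_b$ for $a<b$, and the relevant diagonal entry of $V$ is $\lambda_1+\lambda_j$. By (i), every ratio $y_ay_b/(y_1y_j)$ has a finite limit. Hence there is a constant $c_j\ge0$ such that

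$$
\beta_{11}\beta_{jj}-\beta_{1j}^2=y_1y_j\bigl(e^{\kappa(\lambda_1+\lambda_j)}+c_j\kappa^2+o(\kappa^2)\bigr).\tag{9}
$$

Both $1-q_1$ and $q_j$ are $o(\kappa)$. So (3) gives $\theta+r_1=\lambda_1+o(\kappa^2)$ and $r_j=\lambda_j+o(\kappa^2)$. Since $\beta_{ii}=q_i(\theta+r_i)$, dividing (8) by $q_1$ yields

$$
r_1=\lambda_1e^{-\kappa\lambda_1}+o(\kappa^2),\qquad\theta=\lambda_1(1-e^{-\kappa\lambda_1})+o(\kappa^2).
$$

Dividing (9) by $q_1q_j$ then yields

$$
\lambda_1(\theta+\lambda_j)-\theta G_j=\lambda_1\lambda_j(e^{\kappa\lambda_j}+c_j\kappa^2)+o(\kappa^2).
$$

Therefore

$$
G_j=\lambda_1-\lambda_j\frac{e^{\kappa\lambda_j}-1+c_j\kappa^2}{1-e^{-\kappa\lambda_1}}+o(\kappa)
=a_j-\frac{\lambda_j^2}{\lambda_1}\Bigl(\frac{\lambda_1+\lambda_j}2+\frac{c_j}{\lambda_j}\Bigr)\kappa+o(\kappa).\qquad∎
$$

The coarser optimal state thus retains at least as much normalized coherence as the finer one, to leading order. We now show that this is more than a channel can deliver.

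**Theorem 5.2.** *Under entanglement fidelity distortion, a full-rank source is successively refinable if and only if $\rho=\mathbb I/n$. If $\rho\ne\mathbb I/n$ and $t\in(0,1)$, the source fails to be refinable at $(D_{t\kappa},D_\kappa)$ for every sufficiently small $\kappa>0$.*

*Proof.* For $\rho=\mathbb I/n$, the optimal state is $\theta\psi\psi^\dagger+(1-\theta)\mathbb I/n^2$ with $\theta=1-D/D_{\max}$ [3, Theorem 4.16]. The depolarizing channel that retains its input with probability $\theta'/\theta$ sends $\sigma$ to $\sigma'$, so Proposition 3.4 applies.

Now let $\rho\ne\mathbb I/n$, take $\kappa'=t\kappa$, and fix $j>d$. By Proposition 4.3, refinability requires $Z_{1j}^2\le Z_{11}Z_{jj}$, which reads

$$
\frac{G_j'}{G_j}\le\frac{(\theta'+\delta_1)(\theta'+\delta_j)}{\theta\theta'}.\tag{10}
$$

Suppose $d\ge2$. By Lemma 5.1, the left-hand side tends to $1$. Moreover, $\theta'/\theta\to t$, $\delta_1/\theta\to(1-t)/d$ and $\delta_j/\theta\to0$. The right-hand side therefore tends to $t+(1-t)/d<1$.

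Suppose $d=1$. Then $\delta_j=o(\kappa^2)$ and

$$
\theta'+\delta_1=\theta-\theta(1-q_1)+\theta'(1-q_1')=\theta+o(\kappa^2).
$$

So the right-hand side of (10) is $1+o(\kappa)$. By Lemma 5.1(iii), the left-hand side is $1+(1-t)(b_j/a_j)\kappa+o(\kappa)$.

In both cases (10) fails for small $\kappa$. ∎

**Remark 5.3.** Every source is refinable at some pairs. Fix $D'$ and let $D\to0$. Then $\sigma\to\psi\psi^\dagger$, so $r\to0$ and $N\to\phi\phi^\top$. Hence $\delta\to r'>0$ and $Z\to\rho^{-1/2}\beta'\rho^{-1/2}\succ0$.

## 6 Large dimensions

We now fix $0<D<D'<1$ and let $n\to\infty$. This will show that failure is not confined to low rates.

Asymptotic statements in this section hold along any sequence of sources satisfying the stated hypotheses. They are uniform in the index $i$, and refer to the operator norm for matrices. The positive constants $c_1,c_2,c_3$ depend only on the fixed parameters.

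### 6.1 Preliminaries

Let $e^z$ be the largest eigenvalue of $\beta$, let $v$ be its positive unit eigenvector, and put $g_i=\kappa/(z-x_i)$. Call an index $i$ *light* if $\lambda_i<1/(n\log^4n)$. The light eigenvalues sum to at most $\log^{-4}n$.

**Lemma 6.1.** *Fix $D\in(0,1)$ and $c\ge1$, and suppose $\lambda_1\le c/n$. Then:*

*(i) $\kappa\sim2\log n$, $\ \theta\to F$, $\ e^z\to F$, and $\beta=e^zvv^\top+O(n^{-2})$.*

*(ii) $v_i=(\phi^\top v)g_i\phi_i$, where $\phi^\top v\to1$, $\ \sum_i\lambda_ig_i=1$, and $g_i\le1+o(1)$.*

*(iii) $r_i\ge(D-o(1))\lambda_i$.*

*(iv) $y_1\ge\dots\ge y_n$, $\ y_i=O(\lambda_i^2)$, and $x_i^2y_i\ge c_1\lambda_i^2\log^2n$.*

*Proof.* Put $\Phi_i=\Phi(y_i)$. By (3) and (5), we have $\Phi_i\in(0,1)$ and

$$
r_i=\lambda_i(1-\Phi_i),\qquad\theta y_i=\lambda_i^2\Phi_i(1-\Phi_i).\tag{11}
$$

Both $\Phi(y)$ and $y/\Phi(y)$ are strictly increasing, so the $y_i$ are ordered like the $\lambda_i$. Also,

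$$
F\le e^z\le\operatorname{tr}\beta=\theta+\sum_iq_ir_i\le\theta+\lambda_1.\tag{12}
$$

Thus $\theta\ge F-o(1)$, $z=O(1)$, and $y_i=O(\lambda_i^2)=O(n^{-2})$.

The matrix $H$ is a positive rank-one perturbation of $X$. Hence $\kappa\ge z-x_1\ge2\log n-O(1)$, and interlacing bounds all other eigenvalues of $\beta$ by $y_1$. This gives the last claim in (i).

The equation $Hv=zv$ gives $v_i=(\phi^\top v)g_i\phi_i$ and $\sum_i\lambda_ig_i=1$. We also have $0\le F-e^z(\phi^\top v)^2=O(n^{-2})$. Consequently, for large $n$,

$$
\frac{F\kappa^2}{2x_i^2}\le\Phi_i\le\frac{\beta_{ii}}{\lambda_i}\le Fg_i^2+O\Bigl(\frac1{n^2\lambda_i}\Bigr),\tag{13}
$$

where the first inequality uses $m\ge F$ in (5). By (11) and (13), the last bound in (iv) holds at any index where $\Phi_i\le F+o(1)$.

Since $\sum_i\lambda_ig_i=1$, some non-light index $i$ has $g_i\le1+o(1)$. At this index, (13) gives $\Phi_i\le F+o(1)$. Hence $x_i^2e^{x_i}\ge n^{-2-o(1)}$, so $|x_i|\le(2+o(1))\log n$. It follows that

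$$
\kappa=g_i(z-x_i)\le(2+o(1))\log n.
$$

For every $j$ we now have $g_j\le g_1\le1+o(1)$. Using $\lambda_1\ge1/n$ in (13) gives $\Phi_j\le\Phi_1\le F+o(1)$. This proves (iii) and (iv).

Finally, $\theta=\sum_j\lambda_j\Phi_j\le F+o(1)$. Together with (12), this gives $\theta\to F$ and $e^z\to F$, and hence $\phi^\top v\to1$. ∎

### 6.2 Well-conditioned input states

Let $P=\mathbb I-\phi\phi^\top$, and define

$$
W=P\exp\bigl(P\log(\rho^2)P\bigr)P,\qquad D_\star(\rho)=\max\{s:\ W\succeq s\,P\rho^2P\}.
$$

Thus $D_\star(\rho)$ is the smallest generalized eigenvalue of two positive definite matrices on $\phi^\perp$. Computing it does not require solving (QRD).

**Theorem 6.2.** *Fix $0<D<D'<1$, $c\ge1$ and $\eta>0$. There is an $n_0$ such that every source with $n\ge n_0$ and $\lambda_1\le c\lambda_n$ satisfies the following.*

*(i) If $D\le D_\star(\rho)-\eta$, it is refinable at $(D',D)$.*

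*(ii) If $D\ge D_\star(\rho)+\eta$, it is not refinable at $(D',D)$.*

*Proof.* We first expand $N$. All $\lambda_i$ are of order $1/n$, so Lemma 6.1(iv) gives $x_i=-2\log n+O(1)$. Hence $g_i/g_j=1+O(1/\log n)$. Since $v$ and $\phi$ are unit vectors,

$$
v_i=\phi_i\bigl(1+O(1/\log n)\bigr).
$$

It follows that $\theta q_i=\beta_{ii}-y_i\sim F\lambda_i$. Therefore

$$
q_i\sim\lambda_i,\qquad r_i\sim D\lambda_i,\qquad X+2\log(n)\mathbb I=\log(Dn^2\rho^2)+o(1),\tag{14}
$$

and the last matrix is bounded.

Let $Q=\mathbb I-vv^\top$. This projection commutes with $H$, and satisfies $Q=P+o(1)$ and $\kappa\|Q\phi\|^2=O(1/\log n)$. Thus

$$
n^2(\beta-e^zvv^\top)=Q\exp\bigl(Q(H+2\log(n)\mathbb I)Q\bigr)Q=Dn^2W+o(1).
$$

Subtracting $Y=D\rho^2+o(n^{-2})$ from $\beta$ gives

$$
N=e^zvv^\top+D(W-\rho^2)+o(n^{-2}).
$$

Write $N_{ij}=e^zv_iv_j(1+\Xi_{ij})$. Then $\Xi=O(1/n)$ and

$$
\rho^{1/2}\,\Xi\,\rho^{1/2}=\frac DF(W-\rho^2)+o(n^{-2}).\tag{15}
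$$

The same statements hold for the primed quantities.

We next expand $Z$. The operator norm is submultiplicative under $\odot$, so an entrywise geometric series gives

$$
(\mathbf{11}^\top+\Xi')\oslash(\mathbf{11}^\top+\Xi)=\mathbf{11}^\top+\Xi'-\Xi+O(n^{-2}).
$$

By (14), $\delta_i\sim(D'-D)\lambda_i>0$. Let $\Gamma=\operatorname{diag}(e^{(z-z')/2}\phi_iv_i/v_i')$. Using (14) and (15), we obtain

$$
\begin{aligned}
\Gamma Z\Gamma&=\phi\phi^\top+\Bigl(\frac{D'}{F'}-\frac DF\Bigr)(W-\rho^2)+\frac{D'-D}{F'}\rho^2+o(n^{-2})\\
&=\phi\phi^\top+\frac{D'-D}{FF'}(W-D\rho^2)+o(n^{-2}).
\end{aligned}\tag{16}
$$

In case (ii), some unit vector $u\perp\phi$ has $u^\top(W-D\rho^2)u\le-\eta\lambda_n^2$. So $Z$ is not positive semidefinite for large $n$.

In case (i), decompose (16) along $\phi$ and $\phi^\perp$. The block on $\phi^\perp$ is at least a positive constant times $n^{-2}\mathbb I$. The entry along $\phi$ is $1+o(1)$, and the off-diagonal block is $O(n^{-2})$. Taking the Schur complement changes the block on $\phi^\perp$ by only $O(n^{-4})$, so $Z\succ0$.

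Proposition 4.3 gives both conclusions. ∎

**Example 6.3.** Let $\rho=\operatorname{diag}(p,1-p)\otimes\mathbb I_k/k$, with $0<p<1$. The matrices $W$ and $P\rho^2P$ agree on vectors that sum to zero within each of the two blocks. On the remaining direction in $\phi^\perp$, they equal $p^{2(1-p)}(1-p)^{2p}/k^2$ and $p(1-p)/k^2$, respectively. Hence

$$
D_\star(\rho)=\Bigl(\frac{1-p}{p}\Bigr)^{2p-1}.
$$

For $p=3/4$ and $k\to\infty$, the transition occurs at $D=1/\sqrt3$.

### 6.3 Random input states

A single small eigenvalue is enough to prevent refinement at any fixed pair of distortions.

**Theorem 6.4.** *Fix $0<D<D'<1$, $c\ge1$ and $\eta>0$. For all sufficiently large $n$, no source with $\lambda_1\le c/n$ and $n^{-c}\le\lambda_n\le n^{-2-\eta}$ is refinable at $(D',D)$.*

*Proof.* Suppose $Z\succeq0$. Then $Z\odot\beta\succeq0$ by the Schur product theorem. From $\beta_{ii}=q_i(\theta+r_i)$ we compute

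$$
\beta'-Z\odot\beta=\operatorname{diag}\Bigl(q_i'r_i\Bigl(1-\frac{\theta'+\delta_i}\theta\Bigr)\Bigr).
$$

Since $|\delta_i|\le\lambda_1$, Lemma 6.1 gives $(\theta'+\delta_i)/\theta\to F'/F<1$. It also gives $r_i\ge(D-o(1))r_i'$. Hence $\beta'\succeq c_2Y'$.

Only the coarse state appears in the rest of the proof, so we drop the primes. We test the inequality $\beta\succeq c_2Y$ on $w=y_n\beta^{-1}e_n$. Since $H\succeq X\succeq x_n\mathbb I$,

$$
w^\top\beta w=y_n^2(\beta^{-1})_{nn}\le y_n=O(\lambda_n^2).\tag{17}
$$

Duhamel's formula gives

$$
\|w-e_n\|=y_n\Bigl\|\kappa\int_0^1e^{-sH}\phi\phi^\top e^{-(1-s)X}e_n\,ds\Bigr\|\le\kappa\phi_n.
$$

By Lemma 6.1(iv) and $\lambda_n\ge n^{-c}$, we have $|x_n|=O(\log n)$. So $g_n$ is bounded away from zero, and

$$
|v^\top(w-e_n)|=(1-y_ne^{-z})v_n\ge c_3\phi_n.
$$

By Lemma 6.1(ii), the light part of $v$ has norm $O(\log^{-2}n)$. It therefore contributes only $O(\phi_n/\log n)$ to this inner product. The index $n$ is itself light, so the non-light part of $w$ has norm at least $c_3\phi_n/2$.

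Lemma 6.1(iv) gives $y_i\ge n^{-2-o(1)}$ at non-light indices. Hence $w^\top Yw\ge\lambda_nn^{-2-o(1)}$. Comparing with (17) gives $\lambda_n\ge n^{-2-o(1)}$, a contradiction. ∎

**Corollary 6.5.** *Fix $0<D<D'<1$. A Hilbert–Schmidt random state of dimension $n$ is refinable at $(D',D)$ with probability tending to zero as $n\to\infty$.*

*Proof.* Such a state is $\mathsf G\mathsf G^\dagger/\operatorname{tr}[\mathsf G\mathsf G^\dagger]$, where $\mathsf G$ is an $n\times n$ standard complex Gaussian matrix. We have $\operatorname{tr}[\mathsf G\mathsf G^\dagger]/n^2\to1$ and $\|\mathsf G\|^2/n\to4$ in probability. Moreover, $n\lambda_{\min}(\mathsf G\mathsf G^\dagger)$ has an exponential distribution that does not depend on $n$ [16].

With probability tending to one, it follows that $\lambda_1\le5/n$ and $n^{-5}\le\lambda_n\le n^{-5/2}$. Theorem 6.4 applies. ∎

## 7 Nearly optimal refinement

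We finally construct nested channels that are close to optimal. They are diagonal filters that report failure with a flag. Diagonal filters were used for unassisted qubit sources by Devetak and Berger [17].

For $f\in[0,1]^n$, adjoin a flag vector $e_0$ to $B$ and define

$$
\psi_f=\sum_if_i\phi_i\,e_i\otimes e_i,\qquad\omega_f=\psi_f\psi_f^\dagger+E_{00}\otimes\operatorname{diag}\bigl(\lambda_i(1-f_i^2)\bigr).
$$

For $0<D<D_{\max}$, put

$$
f^D_i=\min\Bigl\{1,\frac{\alpha}{\log(1/\lambda_i)}\Bigr\},\qquad\text{with $\alpha>0$ chosen so that}\quad\sum_i\lambda_if_i^D=\sqrt{1-D}.
$$

By the KKT conditions, $f^D$ minimizes the convex function

$$
\Psi(f)=2\sum_i\lambda_if_i^2\log(1/\lambda_i)
$$

over all $f\in[0,1]^n$ with $\sum_i\lambda_if_i=\sqrt{1-D}$.

**Theorem 7.1.** *Consider any full-rank source under entanglement fidelity distortion, and any distortions $D_{\max}>D_1>\dots>D_L>0$. For each $\varepsilon>0$, there is an $L$-stage code whose $l$-th stage has distortion at most $D_l+\varepsilon$ and rate at most $R_q(D_l)+1.3$ nats. The loss at each stage is therefore less than two bits per copy.*

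*Proof.* Let $\gamma(s)=-s\log s+(1-s)\log(1-s)$. The eigenvalues of $\omega_f$ and its marginals are explicit, and give

$$
I(\omega_f)=\Psi(f)+\sum_i\lambda_i\gamma(f_i^2)-\gamma\Bigl(\sum_i\lambda_if_i^2\Bigr).
$$

The extrema of $\gamma$ on $[0,1]$ occur at $s(1-s)=e^{-2}$, where $|\gamma|<0.15$. Hence

$$
|I(\omega_f)-\Psi(f)|\le0.3.\tag{18}
$$

Let $\sigma$ be $D$-optimal and put $a=\beta\phi/\sqrt F$. This vector is positive, and $aa^\top\preceq\beta$ by the Cauchy–Schwarz inequality. In particular, $a_i^2\le\beta_{ii}\le\lambda_i$. Thus $f_i=a_i/\phi_i$ defines a vector in $[0,1]^n$ with $\sum_i\lambda_if_i=\sqrt F$ and $\psi_f\psi_f^\dagger\preceq\sigma$.

Attach to $B$ a classical bit that distinguishes the two terms in

$$
\sigma=\psi_f\psi_f^\dagger+(\sigma-\psi_f\psi_f^\dagger).
$$

This increases the mutual information by at most $\log2$. Replacing $B$ by the flag in the second case produces $\omega_f$, so $I(\omega_f)\le R_q(D)+\log2$. Using (18) twice gives

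$$
I(\omega_{f^D})\le\Psi(f^D)+0.3\le\Psi(f)+0.3\le R_q(D)+\log2+0.6<R_q(D)+1.3.
$$

If $D<D'$, then $f^{D'}\le f^D$ entrywise. Put $t_i=f_i^{D'}/f_i^D$. The Kraus operators $\sum_it_iE_{ii}$, $\ E_{00}$, and $\sqrt{1-t_i^2}\,E_{0i}$ for $i=1,\dots,n$ show that $\omega_{f^D}\rightsquigarrow\omega_{f^{D'}}$.

Now apply Lemma 3.3 to the states $\omega_{f^{D_l}}$, and let each decoder replace the flag by a fixed state. The limiting fidelity at stage $l$ is at least $|\psi^\dagger\psi_{f^{D_l}}|^2=1-D_l$. ∎

## 8 Concluding remarks

We have shown that the analogy between entanglement fidelity and Hamming distortion breaks down once two points of the rate-distortion curve are considered together. The depolarizing channels of [3] are the only fully nested family of optimal channels for full-rank inputs, although a nearly optimal nested family always exists.

Our negative results show that the loss is positive, because the set of achievable rates is closed. They do not estimate its size, and we do not claim that the constant in Theorem 7.1 is sharp. We have also not described all refinable pairs explicitly in a fixed dimension, or treated the critical case $D=D_\star(\rho)$. For a given instance, Proposition 4.3 reduces the question to two solutions of (QRD) and one eigenvalue computation. The corresponding problem without entanglement assistance remains open.

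## A Background proofs

### A.1 Proofs of Lemma 3.3 and Proposition 3.4

*Proof of Lemma 3.3.* This is the composition argument of [8]. Write $B_l$ for the output system of $\sigma_l$. On each copy, Alice applies an isometry $A\to B_LE$ that produces a purification of $\sigma_L$. She then applies Stinespring isometries $B_l\to B_{l-1}C_l$ of the given channels, for $l=L,\dots,2$. Put $C_1=B_1$.

She transfers $C_1,\dots,C_L$ in turn using Fact 2.2. With the convention $I(\sigma_0)=0$, the $l$-th transfer costs

$$
I(C_l;R|C_1\cdots C_{l-1})=I(\sigma_l)-I(\sigma_{l-1}).
$$

The communication is one-way, so Alice can generate all the messages before Bob acts. After processing $l$ of them, Bob holds $C_1\cdots C_l$ and inverts the isometries to obtain $B_l$. The finitely many errors add up to a quantity that tends to zero. ∎

*Proof of Proposition 3.4.* Sufficiency follows from Lemma 3.3.

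For necessity, take a code as in Definition 3.2. Let $U$ be uniform on $\{1,\dots,k\}$, and put $K=M_1M_2T_BU$ and $K'=M_1T_BU$. Let $\omega$ be the joint state of $K$ and $R:=R_U$. Then

$$
I(K;R)=\frac1k\sum_iI(M_1M_2T_B;R_i)\le\frac1kI(M_1M_2T_B;R^k)\le R_q(D)+\varepsilon.
$$

The first inequality holds because $R^k$ is in a product state. The second holds because $T_B$ is independent of $R^k$ and the messages are classical. In the same way, $I(K';R)\le R_q(D')+\varepsilon$.

Decoding and keeping the $U$-th output defines channels $\mathcal G$ and $\mathcal G'$ from $K$ to $B$, where $\mathcal G'$ uses only $K'$. They send $\omega$ to states $\sigma_\varepsilon,\sigma'_\varepsilon\in\mathcal C$ with distortions at most $D+\varepsilon$ and $D'+\varepsilon$. Along a subsequence $\varepsilon\to0$, these states converge to limits $\sigma$ and $\sigma'$. By data processing and continuity, the limits are $D$-optimal and $D'$-optimal. In particular,

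$$
I(K;R)-I(\sigma_\varepsilon)\to0.
$$

This difference equals $I(E;R|B)$ for a Stinespring isometry $K\to BE$ of $\mathcal G$. Compose the recovery channel of Fact 2.3 with a channel that inverts this isometry, and then with $\mathcal G'$. The result is a channel $\mathcal E_\varepsilon$ on $B$ with

$$
\|(\mathcal E_\varepsilon\otimes\mathrm{id})(\sigma_\varepsilon)-\sigma_\varepsilon'\|_1\to0.
$$

The dimension of $K$ may be unbounded, but the bound in Fact 2.3 does not depend on it. The channels on $B$ form a compact set, so passing to a further subsequence gives $\sigma\rightsquigarrow\sigma'$. ∎

### A.2 Proof of Proposition 4.1

**Symmetry.** Average a minimizer over $U\otimes\overline U$, where $U$ ranges over the diagonal unitaries. As in [3, Theorem 4.13], this gives a minimizer of the form

$$
\sigma=\sum_{i\ne j}\alpha_{ij}E_{ii}\otimes E_{jj}+\sum_{ij}\beta_{ij}E_{ij}\otimes E_{ij}.\tag{19}
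$$

Its output marginal is a diagonal matrix $\tau=\operatorname{diag}(q)$. Comparison with $E_{11}\otimes\rho$ gives $\phi^\top\beta\phi\ge\lambda_1^2$. So $\operatorname{Re}(\beta\phi)_i>0$ for some $i$.

**Full rank.** Suppose $q_j=0$. Then row $j$ of $\beta$ vanishes, so $j\ne i$. Let $\sigma_t$ be obtained from $\sigma$ by rotating $e_i\otimes e_i$ towards $e_j\otimes e_j$ through a small angle $t>0$.

This rotation preserves the entropy and the form (19). It changes both marginals by $O(t^2)$, and increases the fidelity by $2t\phi_j\operatorname{Re}(\beta\phi)_i+O(t^2)$. Restore feasibility with the pseudo-projection of [3], which is congruence by

$$
\mathbb I\otimes\rho^{1/2}\operatorname{tr}_B(\sigma_t)^{-1/2}=\mathbb I+O(t^2).
$$

By Fannes' inequality, the total change in mutual information is $O(t^2\log(1/t))$. So $\mathcal L_\kappa$ decreases for small $t$, a contradiction. Hence $\tau\succ0$.

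If $\sigma$ were singular, the states $(1-t)\sigma+t\,\tau\otimes\rho$ would have the same marginals, and their entropy would have derivative $+\infty$ at $t=0$. This again contradicts optimality, so $\sigma\succ0$.

**Stationarity.** The first-order condition now says that $\log\sigma-\log\tau\otimes\mathbb I-\kappa\psi\psi^\dagger$ equals $\mathbb I\otimes\nu$ for some Hermitian $\nu$. This matrix has the form (19), so $\nu$ is diagonal. Setting $\operatorname{diag}(r)=e^\nu$ gives (2).

**Uniqueness.** By (2), every $\tilde\sigma\in\mathcal C$ with output marginal $\tilde\tau$ satisfies

$$
\mathcal L_\kappa(\tilde\sigma)-\mathcal L_\kappa(\sigma)=S(\tilde\sigma\|\sigma)-S(\tilde\tau\|\tau).
$$

Let $\tilde\sigma$ be a minimizer. After averaging it with $\sigma$, we may assume $\tilde\sigma\succ0$. Put $V=\log\tilde\tau-\log\tau$. Expanding the identity in Fact 2.1 to second order in $t$ gives

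$$
\log\tilde\sigma-\log\sigma=V\otimes\mathbb I,\qquad[\log\sigma,V\otimes\mathbb I]=[\log\tau,V]\otimes\mathbb I.
$$

By (2), $V\otimes\mathbb I$ therefore commutes with $\psi\psi^\dagger$. Since $\psi$ has full Schmidt rank, $V$ is a multiple of the identity. Both states have unit trace, so $\tilde\sigma=\sigma$.

**Parameterization.** The state $\sigma_\kappa$ is $D_\kappa$-optimal. Any $D_\kappa$-optimal state minimizes $\mathcal L_\kappa$, and so equals $\sigma_\kappa$. Full rank gives $D_\kappa>0$. Uniqueness gives $\mathcal L_\kappa(\sigma_\kappa)<\mathcal L_\kappa(E_{11}\otimes\rho)$, and hence $D_\kappa<D_{\max}$.

At any $D\in(0,D_{\max})$, the convex function $R_q$ has a subgradient $-\kappa<0$. A $D$-optimal state then minimizes $\mathcal L_\kappa$ and has distortion exactly $D$. So the map $\kappa\mapsto D_\kappa$ is onto. It is injective because $\kappa$ can be read from an off-diagonal entry of $\log\sigma_\kappa$. Finally, adding the optimality inequalities for $\kappa$ and $\kappa'$ gives $(\kappa-\kappa')(D_\kappa-D_{\kappa'})\le0$, so the map is decreasing. ∎
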